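# Size-Independent Guaranteed Performance Leader-follower Control of Neutrally Stable Agents with IQC-Constrained Coupling on Undirected Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear agents that must track a leader over an undirected graph, while neighbors interact through uncertain couplings satisfying integral quadratic constraints (IQCs). Cheng and Ugrinovskii gave a sufficient condition for this task in which both the gain and the cost bound depend on the graph. We determine when both can be made independent of it. One stable linear time-invariant protocol can keep the cost below a fixed multiple of the squared initial error, on all connected graphs of degree at most $\Delta\ge2$, if and only if the agents are neutrally stable and one agent-sized linear matrix inequality is feasible. The protocol is explicit, and it can be taken static when the coupling acts through the control channel. It also tolerates nonlinear, edge-dependent couplings that obey the action-reaction law. For a given graph we obtain a condition that contains the earlier theorem. On a chain of $N\ge3$ pendulums, the constant in the earlier bound is at least $N/5$, while ours is $9$.

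## I. Introduction

Consensus protocols suit large networks because each agent measures only its state relative to a few neighbors [1]. In the leader-follower setting, some agents also observe a leader that the whole group must track [2]. When the agents are physically connected, as in mechanical arrays or power grids, the protocol must withstand connections that are seldom known exactly.

Cheng and Ugrinovskii [3] modelled such connections by a linear operator satisfying a time-domain IQC. Their main theorem derives a gain and a bound on a quadratic tracking cost from $N$ coupled linear matrix inequalities (LMIs), built from the eigenvalues and eigenvectors of the pinned Laplacian. More general couplings are treated in [4], and directed graphs in [5]. For uncoupled agents, Jiao, Trentelman and Camlibel [6] need only one Riccati inequality and the two extreme eigenvalues. These are all sufficient conditions, and their gains and bounds depend on the graph. Section IV shows that the bound of [3] diverges when the pendulum chain of that paper is lengthened, however its parameters are tuned.

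Graph-independent designs are known for other objectives. Neutrally stable agents can be synchronized without knowledge of the graph [7], [8], and scale-free $H_2$ designs exist when controller states are exchanged [9]. Appeltans and Michiels [10] bound a network $H_\infty$ norm by treating the graph eigenvalue as an uncertain parameter. Ardelean, Casadei and Frasca [11] give fixed-size sufficient LMIs for practical synchronization of heterogeneous agents. To our knowledge, no earlier result decides when the cost of [3] can be bounded uniformly in the network under uncertain coupling.

Our main contribution answers this question for undirected graphs of bounded degree and stable linear time-invariant protocols that use the measurements of [3].

- Theorem 1 concerns a given graph and a static gain. It contains the main theorem of [3] and has a version with decoupled conditions.
- Theorem 2 is a necessary and sufficient test for a protocol to have a size-independent cost bound.
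- Theorem 3 shows that such a protocol exists exactly when the agents are neutrally stable and one LMI is feasible, and constructs it.

The control and the coupling enter through two matrices that in general do not commute, so the network does not split into independent modes. We therefore weight the IQC by the pinned Laplacian, which shows that the coupling is weak on the modes where the control is weak. Several ingredients are borrowed. The coordinate change is that of [3], and small-gain analysis on the edges appears in [12]. The time-varying perturbation in Theorem 2 adapts the method of Shamma [13]. The protocol combines an LMI-based sliding subspace [14], a reduced-order observer of the kind used in [8], and a modification of the passivity-based gain of [7].

Section II states the problem and associates with it a family of single-agent systems. Section III contains the theorems, Section IV two examples, and Section V the conclusions.

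## II. Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\underline\sigma$ for the least singular value. The norms of $L_2(I)$, $L_2[0,\infty)$ and $H_\infty$ are $\|\cdot\|_I$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A matrix $A$ is *neutrally stable* if its eigenvalues lie in the closed left half-plane and those on the imaginary axis are semisimple. Equivalently, $A'P_0+P_0A\le0$ for some $P_0>0$. Hurwitz matrices are included.

### A. Graph theory

A *network* is a simple connected undirected graph on $\{1,\dots,N\}$ together with a pinning matrix $G=\operatorname{diag}(g_i)\ne0$, where $g_i\in\{0,1\}$. Let $N_i$ be the neighbor set of node $i$, let $D$ be an oriented incidence matrix, and let $\mathcal L=DD'$ be the Laplacian. The matrix $H=\mathcal L+G$ is positive definite [2]. Fix an orthogonal $T$ with $T'HT=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\lambda_1\le\dots\le\lambda_N$.

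For an integer $\Delta\ge2$, let $\mathbb G_\Delta$ be the set of networks of all sizes in which every node has at most $\Delta$ neighbors, the leader included. On this set $\lambda_i\le\bar\lambda:=2\Delta$.

Lower bounds will use test networks $\mathcal G_m\in\mathbb G_\Delta$, $m\ge2$. The graph of $\mathcal G_m$ is the Cartesian product of a path on $m$ nodes and the $(\Delta-2)$-dimensional cube. One node at an end of the path is pinned. The Laplacian eigenvalues are
$$2-2\cos(\pi a/m)+2b,\qquad a=0,\dots,m-1,\quad b=0,\dots,\Delta-2.$$
The corresponding unit eigenvectors are products of cosines and sign vectors, with entries of modulus at most $\sqrt{2/m}$. Hence for every $\lambda\in(0,\bar\lambda]$ there are unit vectors $v_m$ such that
$$|(\mathcal L-\lambda I)v_m|+|(H-\lambda I)v_m|\to0\quad\text{as }m\to\infty.\tag{1}$$

### B. Problem Formulation

The leader and the followers obey
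$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in N_i}\varphi_{ij}(x_j-x_i),\tag{2}$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$.

**Assumption 1.** The $\varphi_{ij}$ are causal operators on $L_{2e}[0,\infty)$ with $\varphi_{ji}(y)=-\varphi_{ij}(-y)$. There are a sequence $t_l\to\infty$ and constants $d_{ij}=d_{ji}\ge0$ such that
$$\|\varphi_{ij}(y)\|_{[0,t_l]}^2\le\|y\|_{[0,t_l]}^2+d_{ij}\quad\text{for all } y,\ l \text{ and all edges}.\tag{3}$$

We call this class $\Xi$ and write $d$ for the sum of the $d_{ij}$ over the edges. For nonlinear couplings, our bounds apply to every solution defined on $[0,\infty)$.

The class $\Xi_0$ of [3] is the subclass in which all $\varphi_{ij}$ equal one linear, possibly time-varying, operator $\varphi$. Rescaling $y$ in (3) shows that one may then take $d=0$. Truncating $y$ shows that $\varphi$ is a contraction on every $L_2[0,t]$. Closed-loop solutions for $\Xi_0$ therefore exist and are unique, by Picard iteration.

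We consider protocols
$$u_i=-K\zeta_i,\qquad \zeta_i=\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i).\tag{4}$$
Throughout, $K$ is a stable proper real-rational filter with zero initial state. The protocols of [3] are the *static* ones, for which $K$ is a constant matrix. With $e_i=x_0-x_i$ we have $\zeta=(H\otimes I)e$. The cost of [3], with weights $Q>0$ and $R>0$, is
$$\mathcal J=\int_0^\infty\big(e'(H\otimes Q)e+u'(I\otimes R)u\big)\,dt.\tag{5}$$
Let $q$ denote the least eigenvalue of $Q$.

**Problem 1.** Given $\Delta\ge2$, find a protocol (4) and a constant $c$ such that
$$\mathcal J\le c\,(|e(0)|^2+d)\tag{6}$$
for all networks in $\mathbb G_\Delta$, all couplings in $\Xi$ and all initial errors.

By (3) and (6), both $e$ and $\dot e$ then belong to $L_2$, so every follower converges to the leader.

### C. Associated Family of Single-Agent Systems

Let $\eta$ collect the signals $\varphi_{ij}(e_i-e_j)$ over the oriented edges. The action-reaction law gives
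$$\dot e=(I\otimes A+H\otimes B_1K)e-(D\otimes B_2)\eta.$$
In the coordinates $\varepsilon=(T'\otimes I)e$ and $w=-(T'D\otimes I)\eta$, we obtain
$$\dot\varepsilon_i=A\varepsilon_i+\lambda_iB_1K\varepsilon_i+B_2w_i,\tag{7}$$
$$\mathcal J=\sum_i\int_0^\infty\big(\lambda_i\varepsilon_i'Q\varepsilon_i+\lambda_i^2(K\varepsilon_i)'R(K\varepsilon_i)\big)\,dt.\tag{8}$$

Since $DD'\le H$, we have $\|H^{-1/2}D\|\le1$. Thus $\sum_i\lambda_i^{-1}|w_i|^2\le|\eta|^2$ and $|(D'\otimes I)e|^2\le\sum_i\lambda_i|\varepsilon_i|^2$. Summing (3) over the edges yields the weighted IQC
$$\sum_i\lambda_i^{-1}\|w_i\|_{[0,t_l]}^2\le\sum_i\lambda_i\|\varepsilon_i\|_{[0,t_l]}^2+d.\tag{9}$$

This leads to the family
$$\dot z=Az+\lambda B_1Kz+B_2w,\qquad 0<\lambda\le\bar\lambda.\tag{10}$$
Put $M_\lambda(s)=sI-A-\lambda B_1K(s)$, and let $h_\lambda$ be the supremum of $\|z\|_2$ over $|z(0)|=1$ when $w=0$. The free response has Laplace transform $M_\lambda(s)^{-1}z(0)$. So $h_\lambda<\infty$ exactly when $M_\lambda(s)$ is invertible for $\operatorname{Re}s\ge0$. As $K$ is stable, this means that (10) is internally stable. In that case set $\gamma_\lambda=\lambda\|M_\lambda^{-1}B_2\|_\infty$, and otherwise set $\gamma_\lambda=\infty$. Define
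$$\beta=\sup_{0<\lambda\le\bar\lambda}\lambda h_\lambda^2,\qquad \gamma=\sup_{0<\lambda\le\bar\lambda}\gamma_\lambda.\tag{11}$$

Every member of the family is reproduced approximately inside the test networks.

**Lemma 1.** *Let $\|K_m-K\|_\infty\to0$ along a sequence $m\to\infty$. Suppose that on $\mathcal G_m$ the protocol $K_m$ gives $\sup_{\Xi_0}\mathcal J\le c|e(0)|^2$ for all $e(0)$. Then for every $\lambda\in(0,\bar\lambda]$ and $\varphi\in\Xi_0$, the solutions of (10) with $w=-\lambda\varphi(z)$ satisfy*
$$q\lambda\|z\|_2^2\le c|z(0)|^2.\tag{12}$$

*Proof.* On $\mathcal G_m$ we have $\dot e=\mathcal F_me$, where
$$\mathcal F_m=I\otimes A+H\otimes B_1K_m-\mathcal L\otimes B_2\varphi.$$
The gain of $\mathcal F_m$ on $L_2[0,t]$ is at most a constant $c_1$ independent of $m$ and $t$. Take $e(0)=v_m\otimes z(0)$ and put $\delta=e-v_m\otimes z$. Then $\delta(0)=0$ and $\dot\delta=\mathcal F_m\delta+f_m$, with
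$$f_m=(H-\lambda I)v_m\otimes B_1K_mz+\lambda v_m\otimes B_1(K_m-K)z-(\mathcal L-\lambda I)v_m\otimes B_2\varphi(z).$$
Fix $\bar t$. By (1), $\|f_m\|_{[0,\bar t]}\to0$. For $t\le\bar t$,
$$|\delta(t)|^2\le2\bar t\,\big(c_1^2\|\delta\|_{[0,t]}^2+\|f_m\|_{[0,\bar t]}^2\big).$$
Gronwall's inequality gives $|\delta|\to0$ uniformly on $[0,\bar t]$. Therefore
$$c|z(0)|^2\ge q\int_0^{\bar t}e'(H\otimes I)e\,dt\ \longrightarrow\ q\lambda\|z\|_{[0,\bar t]}^2.$$
Now let $\bar t\to\infty$. ∎

## III. The Main Results

We begin with one network and a static gain, and allow each mode its own Lyapunov matrix.

**Theorem 1.** *Fix a network and a constant matrix $K$. Put $A_i=A+\lambda_iB_1K$ and $\hat{\mathcal L}=T'\mathcal LT$. Suppose that $X_i>0$, $\mu_i\ge0$ and $\nu_i>0$ satisfy*
$$A_i'X_i+X_iA_i+\mu_iX_iB_2B_2'X_i+\nu_iI+\lambda_iQ+\lambda_i^2K'RK\le0,\quad i=1,\dots,N.\tag{13}$$
*Let $V=\sum_i\varepsilon_i'X_i\varepsilon_i$, with initial value $V(0)$.*

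*(i) The bound $\sup_{\Xi_0}\mathcal J\le V(0)$ holds whenever*
$$\begin{bmatrix}\operatorname{diag}(\mu_i)&\hat{\mathcal L}\\ \hat{\mathcal L}&\operatorname{diag}(\nu_i)\end{bmatrix}\ge0.\tag{14}$$

*(ii) If $\mu_i=\lambda_i/\nu$ and $\nu_i=\nu\lambda_i$ for some $\nu>0$, then $\mathcal J\le V(0)+\nu d$ for every coupling in $\Xi$.*

*Proof.* Let $y_i=B_2'X_i\varepsilon_i$, and let $j(t)$ be the total integrand in (8). By (7) and (13),
$$\dot V+j\le\sum_i\big(2y_i'w_i-\mu_i|y_i|^2-\nu_i|\varepsilon_i|^2\big).$$

In case (i), linearity gives $w=-(\hat{\mathcal L}\otimes I)\xi$ with $\xi_i=\varphi(\varepsilon_i)$. By (14), the right side is at most $\sum_i\nu_i(|\xi_i|^2-|\varepsilon_i|^2)$. Its integral over $[0,t_l]$ is nonpositive.

In case (ii), completing squares bounds the right side by $\nu\sum_i(\lambda_i^{-1}|w_i|^2-\lambda_i|\varepsilon_i|^2)$. By (9), its integral is at most $\nu d$.

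In both cases use $V\ge0$ and let $l\to\infty$. ∎

*Remark 1.* Theorem 1 of [3] is a special case of part (i). Given a solution $Y,F,\pi_i,\theta_i$ of its LMIs, take $K=FY^{-1}$, $X_i=Y^{-1}$ and
$$\mu_i=\pi_i^{-1}\hat{\mathcal L}_{ii}^2+\theta_i^{-1}\sum_{j\ne i}\hat{\mathcal L}_{ij}^2,\qquad \nu_i=\pi_i+\sum_{j\ne i}\theta_j.$$
A Schur complement turns those LMIs into (13). To get (14), apply Young's inequality to $2a_i\hat{\mathcal L}_{ii}b_i$ with weight $\pi_i$ and to $2a_i\sum_{j\ne i}\hat{\mathcal L}_{ij}b_j$ with weight $\theta_i$, and sum over $i$. The result is the bound of [3] without its term in $d$, as in [4].

Part (ii) involves no eigenvectors. The next theorem turns the idea behind it into an exact test.

**Theorem 2.** *For a protocol (4) and $\Delta\ge2$, the following are equivalent.*

*(a) The protocol solves Problem 1.*

*(b) For some $c$, we have $\sup_{\Xi_0}\mathcal J\le c|e(0)|^2$ on all test networks $\mathcal G_m$ and for all $e(0)$.*

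*(c) $\beta<\infty$ and $\gamma<1$.*

*In this case, on all of $\mathbb G_\Delta$ and $\Xi$,*
$$\mathcal J\le\frac{\|Q\|+\bar\lambda\|R\|\,\|K\|_\infty^2}{(1-\gamma)^2}\Big(\sqrt\beta\,|e(0)|+\gamma\sqrt d\Big)^2,\tag{15}$$
*and every constant in (b) satisfies*
$$q\lambda h_\lambda^2\le c\,(1-\gamma_\lambda^2),\qquad 0<\lambda\le\bar\lambda.\tag{16}$$

*Proof.* Clearly (a) implies (b).

Assume (c). By superposition in (7),
$$\lambda_i^{1/2}\|\varepsilon_i\|_{[0,t_l]}\le\sqrt\beta\,|\varepsilon_i(0)|+\gamma\lambda_i^{-1/2}\|w_i\|_{[0,t_l]}.$$
Let $S^2=\sum_i\lambda_i\|\varepsilon_i\|_{[0,t_l]}^2$. Minkowski's inequality and (9) give
$$S\le\sqrt\beta\,|e(0)|+\gamma(S+\sqrt d).$$
By (8), the cost up to time $t_l$ is at most $(\|Q\|+\bar\lambda\|R\|\|K\|_\infty^2)S^2$. This proves (15) and (a).

Now assume (b). Lemma 1 gives (12), which is all that we use below. Taking $\varphi=0$ shows that $\beta\le c/q$. In particular, every system (10) is stable.

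*Step 1: proof of (16).* The case $\gamma_\lambda=0$ has just been covered. Otherwise fix $0<\gamma_0<\min(\gamma_\lambda,1)$ and write $w=-\lambda\xi$ in (10). The $L_2$ gain from $\xi$ to $z$ is $\gamma_\lambda$. So for every large $\bar t$ there is an input $\xi_*$ of unit norm on $[0,\bar t]$ whose zero-state response has norm at least $\gamma_0$ on that interval.

Take $|z(0)|=1$, and put $I_j=[j\bar t,(j+1)\bar t)$ and $a_j=\|z\|_{I_j}$. Define the input recursively by $\xi=0$ on $I_0$ and
$$\xi(t)=\pm a_{j-1}\xi_*(t-j\bar t)\quad\text{on }I_j,\ j\ge1.$$
On $I_j$, the signal $z$ is a free response plus the response to this input. By the parallelogram law, one of the two signs gives $a_j\ge\gamma_0a_{j-1}$, and we choose it. Since $a_0>0$, all $a_j$ are positive.

Define $\varphi(y)=0$ on $I_0$ and
$$\varphi(y)=a_{j-1}^{-2}\,\langle z,y\rangle_{L_2(I_{j-1})}\;\xi\quad\text{on }I_j,\ j\ge1.$$
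This operator is linear and causal, and $\|\varphi(y)\|_{I_j}\le\|y\|_{I_{j-1}}$. Hence $\varphi\in\Xi_0$. Also $\varphi(z)=\xi$, so (12) gives
$$c\ge q\lambda\sum_ja_j^2\ge\frac{q\lambda a_0^2}{1-\gamma_0^2}.$$
Let $\bar t\to\infty$ and maximize over $z(0)$ to get $q\lambda h_\lambda^2\le c(1-\gamma_0^2)$. As $h_\lambda>0$, letting $\gamma_0\uparrow\min(\gamma_\lambda,1)$ proves $\gamma_\lambda<1$ and (16).

*Step 2: uniformity in $\lambda$.* The bound $\|z\|_2\le h_\lambda|z(0)|$ on free responses extends to complex $z(0)$. Applying Cauchy–Schwarz to the Laplace integral gives
$$\underline\sigma(M_\lambda(s))\ge\sqrt{2\operatorname{Re}s}\,/h_\lambda,\qquad\operatorname{Re}s>0.\tag{17}$$
On the closed right half-plane, $M_\lambda$ is Lipschitz with constant
$$\ell=1+\bar\lambda\|B_1\|\sup_{\operatorname{Re}s\ge0}\|dK/ds\|<\infty.$$
For imaginary $s$ and $\delta=1/(2\ell^2h_\lambda^2)$, comparison with the point $s+\delta$ yields
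$$\underline\sigma(M_\lambda(s))\ge\frac{\sqrt{2\delta}}{h_\lambda}-\ell\delta=\frac1{2\ell h_\lambda^2}.$$
Combining this with (16), we find
$$\gamma_\lambda\le2\ell\|B_2\|\,\lambda h_\lambda^2\le2\ell\|B_2\|\,(c/q)\,(1-\gamma_\lambda^2).$$
The coefficient does not depend on $\lambda$, so $\gamma<1$. ∎

To meet condition (c) we need a feedback that works at arbitrarily small and arbitrarily large loop gains.

**Lemma 2.** *Let $A$ be neutrally stable and $(A,B_1)$ stabilizable. There are a matrix $C$ and a constant $\kappa$ such that, for all $\sigma>0$, the matrix $A_\sigma=A-\sigma B_1C$ is Hurwitz and*
$$\int_0^\infty|e^{A_\sigma t}z_0|^2dt\le\kappa(1+\sigma^{-1})|z_0|^2,\qquad\|(sI-A_\sigma)^{-1}B_1\|_\infty\le\kappa/\sigma.\tag{18}$$

*Proof.* Take $P_0>0$ with $A'P_0+P_0A\le0$. Suppose $Av=s_0v$ with $s_0$ imaginary and $v\ne0$. Then $v^*(A'P_0+P_0A)v=0$, and semidefiniteness gives $A'P_0v=-s_0P_0v$. Stabilizability forces $B_1'P_0v\ne0$. So $(B_1'P_0,A)$ is detectable, and $A_o=A+WB_1'P_0$ is Hurwitz for some $W$.

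Let $P_1>0$ solve $A_o'P_1+P_1A_o=-2I$. Young's inequality gives $A'P_1+P_1A+I\le\|P_1W\|^2P_0B_1B_1'P_0$. After multiplying $P_0$ by a large constant, we have
$$A'P_0+P_0A\le0,\qquad A'P_1+P_1A+I\le P_0B_1B_1'P_0.\tag{19}$$
Choose $\theta_0>0$ with $20\theta_0^2\|B_1'P_1\|^2\le1$, and set
$$P=P_0+\theta_0P_1,\qquad C=B_1'P.$$

Given $\sigma$, let $\theta=\min(\theta_0,\sigma/4)$. Along $\dot z=A_\sigma z+B_1r$, put
$$U=z'(P_0+\theta P_1)z,\qquad y=B_1'(P_0+\theta P_1)z,\qquad y_1=B_1'P_1z.$$
By (19),
$$\dot U\le-\theta|z|^2-2\sigma|y|^2+\theta|y-\theta y_1|^2-2\sigma(\theta_0-\theta)y'y_1+2y'r.$$
The last three terms are at most, respectively,
$$\tfrac\sigma2|y|^2+\tfrac\theta{10}|z|^2,\qquad\tfrac\sigma2|y|^2+\tfrac{2\theta}5|z|^2,\qquad\tfrac\sigma2|y|^2+\tfrac2\sigma|r|^2.$$
For the middle estimate, note that the term vanishes unless $\sigma=4\theta$. Hence
$$\dot U\le-\tfrac\theta2|z|^2-\tfrac\sigma2|y|^2+\tfrac2\sigma|r|^2.\tag{20}$$
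With $r=0$, this proves stability and $\|z\|_2^2\le2\|P\||z_0|^2/\theta$, which is the first bound in (18).

Now let $z(0)=0$ and $r\in L_2$. If $\sigma\le4\theta_0$, then (20) gives $\|z\|_2\le4\|r\|_2/\sigma$.

If $\sigma>4\theta_0$, then $y=Cz$, and (20) gives $\|Cz\|_2\le2\|r\|_2/\sigma$. Split $z=z_a+z_b$ with $z_a\in\ker C$ and $z_b\in\operatorname{im}B_1$. This splitting is orthogonal for the inner product defined by $P$. Since $C$ is injective on $\operatorname{im}B_1$, we have $\|z_b\|_2\le\kappa_1\|r\|_2/\sigma$ with $\kappa_1$ independent of $\sigma$.

Moreover $B_1'P_0z_a=-\theta_0B_1'P_1z_a$, so (19) gives $2z_a'PAz_a\le-\frac{\theta_0}2|z_a|^2$. Therefore
$$\tfrac{d}{dt}(z_a'Pz_a)=2z_a'PAz\le-\tfrac{\theta_0}2|z_a|^2+2\|PA\|\,|z_a|\,|z_b|.$$
Integration gives $\|z_a\|_2\le4\|PA\|\,\|z_b\|_2/\theta_0$. This completes the second bound. ∎

The solvability condition uses the following LMI in $Y=Y'>0$ and $\tau>0$:
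$$\begin{bmatrix}AY+YA'-\tau B_1B_1'+4\Delta^2B_2B_2'&Y\\Y&-I\end{bmatrix}<0.\tag{21}$$
It is the standard state feedback $H_\infty$ condition for one agent with no control penalty [15], and it implies that $(A,B_1)$ is stabilizable. Given a solution, put
$$X=Y^{-1},\quad B^\sharp=(B_1'XB_1)^+B_1'X,\quad\Pi=B_1B^\sharp,\quad\Theta=I-\Pi,$$
where $^+$ denotes the pseudoinverse. Then $\Theta$ is the $X$-orthogonal projection onto $\mathcal Z=\ker B_1'X$.

**Theorem 3.** *For $\Delta\ge2$, Problem 1 has a solution if and only if $A$ is neutrally stable and (21) is feasible. In that case, with $C$ from Lemma 2 and any sufficiently large $k$, it is solved by*
$$\dot\chi_i=\Theta A(\chi_i+\Pi\zeta_i),\qquad u_i=kC(\chi_i+\Pi\zeta_i),\qquad\chi_i(0)=0.\tag{22}$$
*The state $\chi_i$ lies in $\mathcal Z$, so the protocol has order at most $n-\operatorname{rank}B_1$. Its cost obeys (15).*

*Proof. Necessity.* By Theorem 2, $\beta<\infty$ and $\gamma<1$. Apply (17) with $\lambda=a\operatorname{Re}s$, where $a>0$. For $0<\operatorname{Re}s\le\bar\lambda/a$ this gives
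$$\underline\sigma(sI-A)\ge\big(\sqrt{2a/\beta}-a\|B_1\|\|K\|_\infty\big)\operatorname{Re}s.$$
Choose $a$ so small that the bracket is positive and $\bar\lambda/a>\|A\|$. Then $A$ has no eigenvalue in the open right half-plane, and its resolvent has only simple poles on the imaginary axis. So $A$ is neutrally stable.

Next, let $(A_K,B_K,C_K,D_K)$ be a stable realization of $K$, and set
$$\mathcal A=\begin{bmatrix}A+\bar\lambda B_1D_K&\bar\lambda B_1C_K\\B_K&A_K\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}\bar\lambda B_2\\0\end{bmatrix},\qquad\mathcal C=[\,I\ \ 0\,].$$
The matrix $\mathcal A$ is Hurwitz, and $\|\mathcal C(sI-\mathcal A)^{-1}\mathcal B\|_\infty=\gamma_{\bar\lambda}<1$. Under these two conditions, the bounded real lemma [15] provides $\mathcal Y>0$ with
$$\mathcal A\mathcal Y+\mathcal Y\mathcal A'+\mathcal B\mathcal B'+\mathcal Y\mathcal C'\mathcal C\mathcal Y<0.$$
If $Y$ is the upper left block of $\mathcal Y$, the upper left block of this inequality reads
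$$AY+YA'+B_1F+F'B_1'+\bar\lambda^2B_2B_2'+Y^2<0$$
for some $F$. Since $B_1F+F'B_1'\ge-\tau B_1B_1'-\tau^{-1}F'F$, the LMI (21) holds for large $\tau$.

*Sufficiency.* By (21) and a Schur complement, there is $\rho\in(0,1)$ such that
$$2v'XAv+\bar\lambda^2|B_2'Xv|^2+\rho^{-2}|v|^2\le0\quad\text{for all }v\in\mathcal Z.\tag{23}$$
For such $v$ we have $v'X\Theta=v'X$. So $\Theta A$ is Hurwitz on $\mathcal Z$, and (22) is a stable filter of the form (4).

Consider (10) with this filter, whose state $\chi$ is now driven by $z$. Put $\hat z=\chi+\Pi z$ and $\tilde z=z-\hat z=\Theta z-\chi\in\mathcal Z$. Then $Kz=-kC\hat z$, and differentiation gives the cascade
$$\dot{\tilde z}=\Theta(A\tilde z+B_2w),\qquad\dot{\hat z}=A_{k\lambda}\hat z+B_1r,\qquad r=B^\sharp(A\tilde z+B_2w).\tag{24}$$
The first subsystem does not depend on $\lambda$. The second is disturbed only through $B_1$.

By (23),
$$\tfrac d{dt}(\tilde z'X\tilde z)\le-\rho^{-2}|\tilde z|^2+\bar\lambda^{-2}|w|^2.$$
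For zero initial state, it follows that $\|\tilde z\|_2\le\rho\|w\|_2/\bar\lambda$ and $\|r\|_2\le\alpha\|w\|_2$, where $\alpha=\|B^\sharp A\|/\bar\lambda+\|B^\sharp B_2\|$. Lemma 2 gives $\lambda\|\hat z\|_2\le\kappa\alpha\|w\|_2/k$. Hence
$$\gamma\le\rho+\kappa\alpha/k<1\qquad\text{whenever } k>\kappa\alpha/(1-\rho).$$

Finally let $w=0$. Then $\tilde z$ decays exponentially, independently of $\lambda$. So
$$\|\tilde z\|_2+|\hat z(0)|+\int_0^\infty|B_1r|\,dt\le c_2|z(0)|$$
for a fixed $c_2$. Variation of constants, Minkowski's integral inequality and (18) give
$$\lambda\|\hat z\|_2^2\le\kappa(\lambda+k^{-1})\,c_2^2\,|z(0)|^2.$$
Thus $\beta<\infty$, and Theorem 2 applies. ∎

When the coupling enters through the control channel, the design needs neither the filter nor the degree bound.

**Corollary 1.** *Some protocol (4) solves Problem 1 for every $\Delta$ simultaneously, with $c$ depending on $\Delta$, if and only if $A$ is neutrally stable, $(A,B_1)$ is stabilizable, and $B_2=B_1E$ for some $E$. In that case the static gain $K=-kC$ works for all $k>\kappa\|E\|$.*

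*Proof.* For this gain, (18) gives $\beta\le\kappa(\bar\lambda+k^{-1})$ and $\gamma\le\kappa\|E\|/k<1$.

Conversely, the first two conditions follow from Theorem 3. If $v'B_1=0$, then $v'B_2=-v'AM_\lambda(0)^{-1}B_2$. Since $\gamma_\lambda<1$ for all $\lambda>0$, we get $|B_2'v|\le\|A\||v|/\lambda$ for all $\lambda$. So $v'B_2=0$, and $\operatorname{im}B_2\subseteq\operatorname{im}B_1$. ∎

Redesigning a static gain for each graph, as in [3], cannot avoid the conditions of Theorem 3.

**Corollary 2.** *Suppose that each network in $\mathbb G_\Delta$ admits its own static gain with $\sup_{\Xi_0}\mathcal J\le c|e(0)|^2$ for all $e(0)$, where $c$ is common to all networks. Then a single static gain solves Problem 1.*

*Proof.* Let $K_m$ be the gain for $\mathcal G_m$, and take $\varphi=0$. The matrix $\mathcal A_m=I\otimes A+H\otimes B_1K_m$ is Hurwitz. The cost is $e(0)'\mathcal P e(0)$, where $\|\mathcal P\|\le c$ and
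$$H^2\otimes K_m'RK_m\le-(\mathcal A_m'\mathcal P+\mathcal P\mathcal A_m).$$
As $1\le\|H\|\le\bar\lambda$, we obtain
$$\underline\sigma(R)\|K_m\|^2\le2c\,(\|A\|+\bar\lambda\|B_1\|\|K_m\|).$$
So a subsequence of the $K_m$ converges to some $K$. By Lemma 1, $K$ satisfies (12). The proof of Theorem 2 derives condition (c) from (12) alone. ∎

## IV. Examples

### A. A chain of pendulums

Extend the spring-coupled pendulums of [3] to a chain of length $N\ge3$, pinned at one end. With the parameters of that paper,
$$A=\begin{bmatrix}0&1\\-10&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\-4\end{bmatrix},\quad B_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad Q=I,\quad R=0.1.$$
The eigenvalues of $H$ are $\lambda_i=4\sin^2\frac{(2i-1)\pi}{4N+2}$.

In Theorem 1(ii), take $K=[\,1\ \ 2\,]$, $\nu=0.2$ and $X_i=X(\lambda_i)$, where
$$X(\lambda)=\begin{bmatrix}2+0.8\lambda+0.22\lambda^2&0.06\lambda\\0.06\lambda&0.2\end{bmatrix}>0.$$
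The left side of (13) equals
$$\operatorname{diag}\big(-0.38\lambda^2+0.018\lambda^3,\ -1.68\lambda+0.4\lambda^2\big),$$
which is negative definite for $0<\lambda\le4$. On this interval $\operatorname{tr}X(\lambda)\le8.92$. Hence, for every $N$ and every coupling in $\Xi$,
$$\mathcal J\le9|e(0)|^2+0.2\,d.\tag{25}$$

For comparison, every solution $Y$, $F=[\,F_1\ \ F_2\,]$ of the LMIs in [3, Theorem 1] or [4, Theorem 1] satisfies
$$AY+YA'+\lambda_i(B_1F+F'B_1')+\lambda_iY^2+0.1\lambda_i^2F'F\le0.\tag{26}$$
The diagonal entries of (26) give
$$\lambda_NY_{11}^2\le-2Y_{12},\qquad-20Y_{12}+0.1\lambda_i^2F_2^2\le8\lambda_iF_2.$$
The first inequality shows that $Y_{12}<0$. The second, with $i=N$, then gives $F_2\le80/\lambda_N$. With $i=1$ it gives $-2Y_{12}\le64\lambda_1/\lambda_N$. Since $\lambda_N\ge3$ and $\sqrt{\lambda_1}\le\pi/(2N+1)$,
$$(Y^{-1})_{11}\ge\frac1{Y_{11}}\ge\frac{\lambda_N}{8\sqrt{\lambda_1}}\ge\frac{3(2N+1)}{8\pi}>\frac N5.$$

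So when the initial velocity errors vanish, the bounds of those theorems are at least $(N/5)|e(0)|^2$, for every feasible choice of variables. The argument uses only (26), so the growth is caused by sharing one Lyapunov matrix among all modes.

### B. An agent that needs the filter

For $\omega,b>0$, let
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&-\omega^2&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad B_2=\operatorname{diag}(0,b,0).$$
The matrix $A$ is neutrally stable. For $\delta>0$, take
$$Y=\begin{bmatrix}2\delta&-\delta&0\\-\delta&\delta&-1\\0&-1&3/\delta\end{bmatrix}>0.$$
The upper left $2\times2$ block of $AY+YA'+\bar\lambda^2B_2B_2'+Y^2$ is
$$\begin{bmatrix}-2\delta&\delta\\\delta&\bar\lambda^2b^2-1\end{bmatrix}+O(\delta^2).$$
If $\bar\lambda b<1$, this block is negative definite for small $\delta$, and (21) then holds for large $\tau$. So (22) solves Problem 1 whenever $\bar\lambda b<1$.

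A static gain $K=-[\,k_0\ \ k_1\ \ k_2\,]$ gives the characteristic polynomial
$$s^3+\lambda k_2s^2+(\omega^2+\lambda k_1)s+\lambda k_0.$$
Stability for all small $\lambda$ forces $0<k_0\le\omega^2k_2$. The steady state of (10) for $w=(0,1,0)'$ is $b\,(k_2/k_0,0,-1)'$, so $\gamma\ge\bar\lambda b\sqrt{1+\omega^{-4}}$.

By Theorem 2 and Corollary 2, static gains cannot keep the cost uniformly bounded once $\bar\lambda b\ge(1+\omega^{-4})^{-1/2}$, even if they are tuned to each graph. As $\omega\to0$, the filter therefore enlarges the range of couplings with a size-independent bound by an unbounded factor.

## V. Conclusions

On undirected networks of bounded degree, a stable linear time-invariant consensus protocol with a size-independent guaranteed cost exists exactly when the agents are neutrally stable and the LMI (21) is feasible. These conditions are necessary already for identical linear couplings, and sufficient for nonlinear, edge-dependent ones obeying the action-reaction law. A static gain is enough when the coupling enters through the control channel, but not in general.

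We do not claim that the constant in (15) is optimal. A uniform bound on the cost (5) also does not imply a uniform convergence rate. For other coupling channels, Theorem 2 tests any given static gain exactly, but we have not reduced the search for one to an LMI.

## References

[1] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[2] Y. Hong, J. Hu and L. Gao, "Tracking control for multi-agent consensus with an active leader and variable topology," *Automatica*, vol. 42, 2006.

[3] Y. Cheng and V. Ugrinovskii, "Guaranteed performance leader-follower control for multi-agent systems with linear IQC-constrained coupling," *Proc. American Control Conference*, 2013. arXiv:1303.2721.

[4] Y. Cheng and V. Ugrinovskii, "Leader-follower tracking control with guaranteed consensus performance for interconnected systems with linear dynamic uncertain coupling," *Int. J. Control*, 2015. arXiv:1502.04205.

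[5] Y. Cheng, V. Ugrinovskii and G. Wen, "Guaranteed cost tracking for uncertain coupled multi-agent systems using consensus over a directed graph," arXiv:1309.0365, 2013.

[6] J. Jiao, H. L. Trentelman and M. K. Camlibel, "Distributed linear quadratic tracking control for leader-follower multi-agent systems: A suboptimality approach," arXiv:1911.11611, 2019.

[7] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[8] Z. Liu, A. Saberi and A. A. Stoorvogel, "Scale-free non-collaborative linear protocol design for a class of homogeneous multi-agent systems," *IEEE Trans. Automat. Control*, 2024.

[9] Z. Liu, A. Saberi, A. A. Stoorvogel and D. Nojavanzadeh, "Scale-free $H_2$ almost state synchronization for homogeneous networks of non-introspective agents," arXiv:2006.01890, 2020.

[10] P. Appeltans and W. Michiels, "A scalable controller synthesis method for the robust control of networked systems," arXiv:2009.04289, 2020.

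[11] A. Ardelean, G. Casadei and P. Frasca, "Scalable practical synchronization of heterogeneous linear systems," arXiv:2611.12423, 2026.

[12] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," arXiv:1408.4471, 2014.

[13] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[14] H. H. Choi, "A new method for variable structure control system design: A linear matrix inequality approach," *Automatica*, vol. 33, 1997.

[15] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
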